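\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\avg}{avg}

\title{The Price of Convexity in Stochastic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic optimal control (SOC) problems, including reward fine-tuning of diffusion models, are solved by training a control with one of many loss functions. In the taxonomy of \citet{taxonomy}, the one class of losses identified as convex relies on importance weights and does not scale to high dimensions. We prove that this cannot be repaired: no on-policy loss is convex, well conditioned and of polynomial variance. On controls within distance of order $\sqrt d$ of the optimum, every convex on-policy loss satisfies
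\[
\log(\text{condition number})\cdot\log(\text{batch size}\times\text{gradient variance})\gtrsim d .
\]
This holds on every problem satisfying a mild growth condition, even if the loss is given the optimal control. It is sharp for all condition numbers up to $e^{\sqrt d}$. We also show that off-policy sampling helps only if it already reaches the optimal trajectories, and that cross-entropy has the optimal noise exponent among derivative-free, single-trajectory convex losses.
\end{abstract}

\section{Introduction}

Stochastic optimal control (SOC) asks for the drift that steers a diffusion at the least expected cost. It underlies methods for rare event simulation \citep{nusken}, for sampling from unnormalized densities \citep{havens}, and for reward fine-tuning of diffusion and flow models \citep{am}. In high dimensions the control is learned by stochastic gradient descent, and the main design choice is the loss function.

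\citet{taxonomy} sorts the known losses into six classes according to their expected gradient. Class III (cross-entropy, SOCM and SOCM-Adjoint) minimizes a convex quadratic functional of the control, as the supervised training of a diffusion model does. Its members all carry an importance weight whose variance is exponential in the dimension. The scalable losses, such as the adjoint method and Adjoint Matching, come with no convexity guarantee. The taxonomy therefore lacks the entry one would most like to have: a loss that is both convex and scalable.

There would seem to be ample room to construct one. A new loss could use another divergence, stop-gradients, learned reparameterization matrices, critics, control variates, or weights that are clipped or normalized across the batch. We show that none of these can succeed. Our contributions are the following:
\begin{itemize}
\item We prove a trade-off between the condition number and the gradient variance of every convex on-policy loss (Theorem~\ref{thm:main}). It holds problem by problem, so it does not come from hard instances. It also holds for approximately convex losses.
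\item We construct convex losses that attain the trade-off (Theorem~\ref{thm:upper}). Hence the best simultaneous bound on the condition number and the variance is $e^{\Theta(\sqrt d)}$.
\item We extend the obstruction to arbitrary off-policy samplers (Theorem~\ref{thm:off}).
\item The losses of Theorem~\ref{thm:upper} evaluate the optimal control. For losses that only see the cost along one trajectory, we show that the price rises to $e^{\Theta(d)}$, and that cross-entropy has the optimal exponent in the derivative-free case (Theorem~\ref{thm:bb}).
\end{itemize}

\paragraph{Related work}
Earlier lower bounds on the variance concern specific estimators. \citet{nusken} show that the relative errors of the cross-entropy and variance losses grow exponentially under tensorization. \citet{chatterjee} and \citet{hartmann} quantify the cost of importance sampling in terms of the KL divergence. \citet{geffner} prove that two unbiased estimators of $\alpha$-divergence gradients have exponentially small signal-to-noise ratio. These results fix both the objective and the estimator. To our knowledge, no earlier bound covers all convex objectives and all of their on-policy estimators.

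Since the taxonomy appeared, \citet{unified} have bounded the variance of several individual losses, and \citet{smp} have derived Adjoint Matching from the maximum principle. \citet{blessing} control the importance weights by solving a sequence of trust region problems. This replaces one convex objective by many, so it is consistent with our results. In reinforcement learning, it is well known that policy gradients are small at rarely visited states \citep{agarwal}, and \citet{mei} prove a different trade-off for on-policy methods, between speed and almost sure convergence. We credit the ideas behind the proofs where they are used.

\section{The stochastic optimal control problem}

We study the problem
\begin{align*}
&\min_u\ \E\Big[\int_0^1\big(\tfrac12|u(X_t,t)|^2+f(X_t,t)\big)\,\dd t+g(X_1)\Big],\\
&\dd X_t=\big(b(X_t,t)+\sigma(t)u(X_t,t)\big)\,\dd t+\sigma(t)\,\dd B_t,\qquad X_0\sim p_0,
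\end{align*}
in $\R^d$, with $\sigma(t)$ invertible. We assume that there is an optimal feedback control $u^*$. We write $\PP^*$ for the law of the optimal process and $b^*=b+\sigma u^*$ for its drift.

Let $\cV$ be the space of bounded Borel fields $v:\R^d\times[0,1]\to\R^d$ that are smooth in $x$ for $t<1$ and satisfy $\int_0^1\sup_x|\nabla_xv|\,\dd t<\infty$. Set
\[
\|v\|_\infty=\sup_{x,t}|v(x,t)|,\qquad \|v\|^2=\int_0^1\sup_x|v(x,t)|^2\,\dd t,\qquad
\cB_R=\{u^*+v: v\in\cV,\ \|v\|_\infty\le R\}.
\]
An error of order one in each coordinate corresponds to $R\asymp\sqrt d$. For $u=u^*+v$, Girsanov's theorem gives the law $\PP^u$ of the controlled process, and
\begin{equation}\label{eq:kl}
\KL(\PP^*\|\PP^u)=\tfrac12\E^*\!\int_0^1|v|^2\,\dd t,\qquad
\KL(\PP^u\|\PP^*)=\tfrac12\E^u\!\int_0^1|v|^2\,\dd t .
\end{equation}
Fields inside time integrals are always evaluated at $(X_t,t)$. The second quantity in \eqref{eq:kl} is the excess cost of $u$.

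\begin{assumption}\label{ass}
There are $\Lambda\ge1$ and an interval $J=[t_0,t_0+1/\Lambda]\subset[0,1]$ such that, for $t\in J$, $x\in\R^d$ and $r\ge0$,
\[
\|\sigma(t)^{\pm1}\|_{\mathrm{op}}\le\Lambda,\qquad |b^*(x,t)|\le\Lambda(\sqrt d+|x|),\qquad
\PP^*\big(|X_{t_0}|>\Lambda(\sqrt d+r)\big)\le e^{-r^2/2}.
\]
\end{assumption}

The assumption holds with a dimension-free $\Lambda$ for the trivial problem $b=f=g=0$, $\sigma=I$, $X_0=0$. It also holds for memoryless reward fine-tuning \citep{am} of an exact model of data in $[-1,1]^d$. There, the optimal $X_t$ is a Gaussian noising of a sample $Y$ of the tilted data, and $b^*(x,t)$ is a linear combination of $x$ and $\E[Y\mid X_t=x]$. Taking $J$ away from the endpoints, $\Lambda$ depends only on the noise schedule, whatever the data and the reward.

\section{Loss functions for stochastic optimal control}

\subsection{General on-policy losses}

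Many SOC losses contain stop-gradients, so that their expected update is not the gradient of any functional. We therefore identify a loss with its stochastic gradient. We write $\supp v$ for the closed support of $v$ in $\R^d\times[0,1]$, and we say that a trajectory \emph{meets} a set if $(X_t,t)$ belongs to it for some $t$.

\begin{definition}\label{def:loss}
A \emph{loss} assigns to each control $u$ and direction $v\in\cV$ an integrable random variable $\hG(u)v$, linear in $v$. Its expected gradient is $G(u)v=\E[\hG(u)v]$. The loss is \emph{on-policy with batch size $m$} if there are $m$ trajectories, each with law $\PP^u$, such that $\hG(u)v=0$ almost surely on the event that none of them meets $\supp v$.
\end{definition}

For a model $u_\theta$, the stochastic partial derivative in $\theta_j$ is $\hG(u_\theta)\partial_{\theta_j}u_\theta$. The on-policy condition says only that gradients are backpropagated through evaluations of the control on the simulated trajectories. All losses in the taxonomy satisfy it. The trajectories may be dependent, and the weights and regression targets may depend in any way on the batch, on the entire function $u$, and on the problem, including $u^*$.

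\subsection{Convexity, conditioning and variance}

\paragraph{Convexity}
A loss is \emph{$\Delta$-convex} on a set of controls if
\begin{equation}\label{eq:mono}
\big(G(u)-G(u')\big)(u-u')\ge-\Delta
\end{equation}
for all $u,u'$ in the set. It is \emph{convex} if this holds with $\Delta=0$. When $G$ is the gradient of a functional, this is the usual notion. In general it says that $G$ is a monotone operator.

\paragraph{Condition number}
We measure how strongly the loss penalizes an error $v$ by
\[
\Psi(v)=\tfrac12\big(G(u^*+v)-G(u^*-v)\big)v .
\]
For a quadratic loss, $\Psi$ is the Hessian form. Let $\mu$ and $L$ be the infimum and supremum of $\Psi(v)/\|v\|^2$ over \emph{state-independent} errors $v=v(t)$ with $\|v\|>0$ and $\|v\|_\infty\le R$. If $0<\mu\le L<\infty$, the condition number is $\kappa=L/\mu$.

Restricting to these errors makes a bound on $\kappa$ a weak requirement. The two divergences in \eqref{eq:kl} agree on them. In particular Class I, which minimizes the control cost, and Class III both have $\kappa=1$.

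\paragraph{Variance}
The gradient variance, normalized to be invariant under rescaling of the loss, is
\[
\sV=\mu^{-2}\sup\big\{\Var(\hG(u)v): u\in\cB_R,\ \|v\|\le1\big\}.
\]

\section{The price of convexity}

\subsection{A sharp trade-off for on-policy losses}

\begin{theorem}[Convexity and scalability are incompatible]\label{thm:main}
Under Assumption~\ref{ass}, there are $c,C>0$ depending only on $\Lambda$ such that the following holds for all $R\ge C\sqrt d$. Consider an on-policy loss with batch size $m$ and condition number $\kappa<\infty$, and put $\ell=R^2/\log(2\kappa)$. Suppose that the loss is convex on $\cB_R$, or merely $c\mu\ell$-convex. Then:
\begin{enumerate}
\item[(a)] There are $u\in\cB_R$ and $v\in\cV$ with $\|v\|\le1$ such that
\[
|G(u)v|\ge c\mu\sqrt\ell\qquad\text{and}\qquad \PP\big(\hG(u)v\ne0\big)\le Cm\,e^{-c\ell}.
\]
\item[(b)] The condition number and the variance satisfy
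\[
\log(2\kappa)\cdot\log\big(2m(1+\sV)\big)\ \ge\ cR^2 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (a) says that convexity forces a large component of the expected gradient to come from an event that a batch almost never contains. Approximate convexity does not help: a loss with $\kappa=O(1)$ and $m(1+\sV)=e^{o(R^2)}$ must violate convexity by an amount of order $\mu R^2$.

The proof uses \eqref{eq:mono} only on a linear model with $O(\log 2\kappa)$ parameters that contains $u^*$, and whose errors are $O(R^2)$-Lipschitz in $x$. Without convexity the conclusion is false. On the trivial problem, Adjoint Matching has $\hG(u)v=\int_0^1\langle u,v\rangle\dd t$, so that $\kappa=1$ and $\sV\le R^2$.

\paragraph{Idea of the proof}
Suppose that an error $\xi$ steers trajectories away from a region, and that $v$ is a later error inside that region. At $u^*+\xi$, an on-policy loss of moderate variance is nearly flat along $v$. By convexity, it can then penalize $v$ at $u^*$ only a fraction as much as it penalizes $\xi$. We divide time into $K$ windows and design the errors so that each one splits into two pieces, hidden by the two signs of the error before it. The penalty then halves from each window to the next, which is impossible once $K\gg\log\kappa$. A drift of size $R$ acting for time $1/K$ hides a region up to probability $e^{-cR^2/K}$, and this gives the trade-off.

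\paragraph{A matching loss}
For $\lambda>0$, consider the convex functional
\begin{equation}\label{eq:phi}
\Phi_\lambda(u)=\tfrac12\,\E^*\Big[\max_{t\in[0,1]}\ e^{-\lambda t}\int_0^t|u-u^*|^2\,\dd s\Big].
\end{equation}
On $\cB_R$, the maximum is attained by the time the accumulated squared error reaches $R^2/\lambda$. The importance weight can be stopped at that time without any bias.

\begin{theorem}[The trade-off is attained]\label{thm:upper}
For $1\le\lambda\le R$, there is an on-policy loss with $m=1$ whose expected gradient on $\cB_R$ is a subgradient of $\Phi_\lambda$. It is convex on $\cB_R$, and
\[
\kappa\le e^{\lambda},\qquad \sV\le e^{4R^2/\lambda}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. This loss evaluates $u^*$ along its trajectory, as in imitation learning with an interactive expert \citep{dagger}. It is not an algorithm for solving SOC problems; its role is to show that Theorem~\ref{thm:main} cannot be improved in its generality. Together, the two theorems give the following statement and Table~\ref{tab}.

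\begin{corollary}
Under Assumption~\ref{ass} and for $R\ge C\sqrt d$, the infimum of $\max\{2\kappa,\,2m(1+\sV)\}$ over on-policy losses that are convex on $\cB_R$ is $e^{\Theta(R)}$.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Condition number allowed & $O(1)$ & $\mathrm{poly}(d)$ & $\exp(d^{a})$, $0<a\le\frac12$\\
\midrule
Least possible $m(1+\sV)$ & $\exp\Theta(d)$ & $\exp\Theta(d/\log d)$ & $\exp\Theta(d^{1-a})$\\
\bottomrule
\end{tabular}
\caption{The cost of a convex on-policy loss when $R=C\sqrt d$.}\label{tab}
\end{table}

\subsection{Off-policy losses}

A \emph{query-based loss} is a randomized procedure that accesses the control by evaluating it, and possibly its derivatives, at finitely many points $(x,t)$. Each point may depend on the problem and on the previous answers. We require that $\hG(u)v=0$ if no query lies in $\supp v$. This covers discretized simulation, exploration noise, a given replay buffer, MCMC, and the re-noising step of \citet{havens}.

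\begin{theorem}[Convexity requires coverage]\label{thm:off}
Let $u_0=u^*+\xi$ with $\xi\in\cV$, and let $v\in\cV$. Consider a query-based loss that is convex on the plane $u^*+\mathrm{span}\{\xi,v\}$ and has $\Psi(v)>0$. Let $p$ be the probability that it makes a query in $\supp v$ when run at $u_0$, and let $S=4+2\Psi(2\xi)/\Psi(v)$. Then $p>0$, and one of the two controls $u=u_0\pm Sv$ satisfies
\[
\Var(\hG(u)v)\ \ge\ \frac{1-p}{16\,p}\,\Psi(v)^2 .
\]
\end{theorem}

Thus a convex loss of moderate variance must, already at initialization, sample every region in which it penalizes errors. A sampler that is not guided by the cost cannot do this, even when the cost is linear.

\begin{corollary}\label{cor:off}
Let $b=f=0$, $\sigma=I$, $X_0=0$ and $g(x)=-\langle\theta,x\rangle$ with $|\theta|=\sqrt d$, so that $u^*\equiv\theta$. Suppose that at $u_0=0$ the loss makes at most $N$ queries, whose law does not depend on $\theta$. Then, for all but a fraction $e^{-d/1024}$ of the vectors $\theta$, we have $p\le Ne^{-d/1024}$ for every $v$ supported in
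\[
A_\theta=\big\{(x,t): t\ge\tfrac12,\ \langle\theta,x\rangle\ge d/4,\ |x|\le4\sqrt d\big\}.
\]
\end{corollary}

Both proofs are in Appendix~\ref{app:off}. With probability tending to one, the optimal process $\theta t+B_t$ stays in $A_\theta$ throughout $[\frac12,1]$, so a useful loss has to penalize errors there. One can take $v$ to be $\theta$ times a cutoff that varies in $x$ on the scale $\sqrt d$. If $\Psi(v)$ and $\Psi(2\xi)$ are comparable, as they are for Class III, then $S=O(1)$ and the controls $u_0\pm Sv$ are $O(1)$-Lipschitz in $x$.

\subsection{Black-box losses and the optimality of cross-entropy}\label{sec:bb}

We now withhold the optimal control. Let $b=f=0$, $\sigma=I$ and $X_0=0$, and let $g$ range over Lipschitz, piecewise affine costs, with optimal controls $u_g^*\in\cV$. A \emph{black-box loss} is a family of losses $\hG_g$, built on a single trajectory $X\sim\PP^u$, such that $\hG_g(u)v=\hG_{g'}(u)v$ almost surely on the event that $g=g'$ near $X_1$. It may use the value and all derivatives of the cost at $X_1$. It is \emph{star-convex} if
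\[
G_g(u)(u-u_g^*)\ge0\qquad\text{for all $g$ and all }u\in\cV .
\]
This holds whenever, for each $g$, the loss is convex and has $u^*_g$ as a critical point.

We evaluate such a loss on two affine costs,
\[
g_1=0,\qquad g_2(x)=-D\langle\mathbf e_1,x\rangle+D^2/2,
\]
whose optimal controls are $u_1^*=0$ and $u_2^*=D\mathbf e_1$. Suppose that $\mu_1,\mu_2>0$ satisfy
\begin{equation}\label{eq:margin}
G_{g_i}(u)(u-u_i^*)\ge\mu_i\min\big\{\KL(\PP^u\|\PP^{u_i^*}),\,\KL(\PP^{u_i^*}\|\PP^u)\big\}\qquad\text{when }\|u-u_i^*\|\le1 .
\end{equation}
Let $s(g)^2$ be the supremum of $\E[(\hG_g(u)v)^2]$ over $\|v\|\le1$ and $\min_i\|u-u_i^*\|\le1$. Define the noise ratio $\mathsf N=\max_i s(g_i)^2/\mu_i^2$. Since it involves a second moment, $\mathsf N$ accounts for both variance and conditioning.

\begin{theorem}[Black-box losses]\label{thm:bb}
For star-convex black-box losses, as $D\to\infty$ and with absolute implied constants:
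\begin{enumerate}
\item[(a)] $\log\mathsf N\ge D^2/8-O(D)$.
\item[(b)] If moreover $s(g)\le e^{D^3}\min_i\mu_i$ for every $g$ with $\min(g_1,g_2)\le g\le\max(g_1,g_2)$, then $\log\mathsf N\ge D^2-O(D)$.
\item[(c)] The cross-entropy loss satisfies all of these hypotheses with $\mu_i=2$, and has $\log\mathsf N\le D^2+O(D)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:bb}. The hypothesis of (b) is our formal meaning of \emph{derivative-free}: the noise may be very large, but it does not grow without bound as the cost becomes steeper. Part (a) uses only controls in the ball $\cB_{D+1}$ of either problem. On that ball the loss of Theorem~\ref{thm:upper}, with $\lambda=R=D+1$, has noise ratio $e^{O(D)}$. Its square-root saving is therefore unavailable to black-box losses.

\section{Conclusion}

The absence of a convex and scalable loss from the taxonomy is unavoidable. A convex on-policy loss pays in conditioning or in variance, at a rate that we determined up to constants in the exponent. Off-policy sampling avoids the cost only by reaching the optimal trajectories in advance. Scalable methods must therefore rely on something other than convexity in the control, such as uniqueness of the critical point or a sequence of objectives.

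Our bounds are worst-case over a set of controls and directions. They do not describe the path taken by a particular network, and they do not say that SOC problems are hard to solve. We leave open the exact constant in Theorem~\ref{thm:main}, and whether derivatives of the cost can lower the exponent in Theorem~\ref{thm:bb} below that of cross-entropy.

\appendix

\section{Preliminaries}

\paragraph{Girsanov's theorem}
Let $u'-u=w\in\cV$, let $\varsigma\le1$ be a stopping time, and let $B$ be the Brownian motion driving $X$ under $\PP^u$. The density of $\PP^{u'}$ with respect to $\PP^u$ on $\mathcal F_\varsigma$ is
$\alpha=\exp(\int_0^\varsigma\langle w,\dd B\rangle-\frac12\int_0^\varsigma|w|^2\dd t)$.
Comparing $\alpha^q$ with the stochastic exponential of $q\int\langle w,\dd B\rangle$ gives, for $q\ge1$,
\begin{equation}\label{eq:moment}
\int_0^\varsigma|w|^2\,\dd t\le\ell\ \text{ a.s.}\quad\Longrightarrow\quad \E^u[\alpha^q]\le e^{q(q-1)\ell/2}.
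\end{equation}
For $\varsigma=1$, we have $\alpha=1$ on the paths that do not meet $\supp w$. Hence
\begin{equation}\label{eq:miss}
\PP^{u+w}(X\text{ meets }\supp w)=\PP^u(X\text{ meets }\supp w).
\end{equation}

\paragraph{Concentration}
A continuous real martingale started at zero, with quadratic variation at most $s$, reaches absolute value $r$ with probability at most $2e^{-r^2/(2s)}$. For $M_t=\int_{t_0}^t\sigma\,\dd B$, Doob's inequality gives $\E\sup_J|M|\le2\Lambda\sqrt d$. Gaussian concentration \citep{ledoux} then gives
\begin{equation}\label{eq:borell}
\PP\Big(\sup_{t\in J}|M_t|>\Lambda(2\sqrt d+r)\Big)\le e^{-r^2/2}.
\end{equation}
We also use the Gaussian transport inequality $W_1(\nu,\mathcal N)^2\le2\KL(\nu\|\mathcal N)$, where $\mathcal N=\mathcal N(0,1)$. Finally, a uniform unit vector in $\R^d$ has inner product at least $\varepsilon$ with a fixed unit vector with probability at most $e^{-d\varepsilon^2/2}$.

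\begin{lemma}\label{lem:rare}
If $Y$ is integrable and $\PP(Y\ne0)\le p$ with $0<p\le 1$, then $\Var(Y)\ge(1/p-1)(\E Y)^2$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $(\E Y)^2\le p\,\E Y^2$.
\end{proof}

A finite convex function that is constant along one line is constant along all parallel lines \citep[Sec.~8]{rock}. Part (b) of the next lemma is a version of this fact for segments of finite length and for monotone operators.

\begin{lemma}[Splitting and transport of curvature]\label{lem:convex}
Suppose that the loss is $\Delta$-convex on $u^*+\mathcal C$, with $\Delta\ge0$.
\begin{enumerate}
\item[(a)] If $\mathcal C$ contains $\pm v_1\pm v_2$, $\pm4v_1$ and $\pm4v_2$, then
\[
\Psi(v_1+v_2)\le\tfrac34\big(\Psi(4v_1)+\Psi(4v_2)\big)+3\Delta .
\]
\item[(b)] If $S\ge2$ and $\mathcal C$ contains $\pm v$, $\pm2\xi$ and $\xi\pm Sv$, then
\[
(S-2)\Psi(v)\le\Psi(2\xi)+(2S-1)\max_\pm\big|G(u^*+\xi\pm Sv)v\big|+3\Delta .
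\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $G[y]=G(u^*+y)$. Condition \eqref{eq:mono} reads
\begin{equation}\label{eq:mono2}
G[y](z-y)\le G[z](z-y)+\Delta .
\end{equation}
In particular, $\Psi(v)=\Psi(-v)\ge-\Delta/4$ whenever $\pm v\in\mathcal C$.

(a) For signs $s_1,s_2$, let $y=s_1v_1+s_2v_2$. Apply \eqref{eq:mono2} with $z=4s_1v_1$ and with $z=4s_2v_2$, and add:
\[
2G[y]y\le G[4s_1v_1](3s_1v_1-s_2v_2)+G[4s_2v_2](3s_2v_2-s_1v_1)+2\Delta .
\]
Averaging over the four choices of signs removes the cross terms and leaves
\[
\Psi(v_1+v_2)+\Psi(v_1-v_2)\le\tfrac34\big(\Psi(4v_1)+\Psi(4v_2)\big)+2\Delta .
\]
Now use $\Psi(v_1-v_2)\ge-\Delta/4$.

(b) Let $\avg$ denote the average over $s=\pm1$. Put $z_s=\xi+sSv$ and $\delta_0=\avg\, sG[z_s]v$. Apply \eqref{eq:mono2} to the pairs $(y,z)=(sv,z_s)$, $(z_s,2\xi)$ and $(sv,-2\xi)$. Averaging over $s$, and halving the third inequality, gives
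\begin{align*}
\avg G[sv]\xi+(S-1)\Psi(v)&\le\avg G[z_s]\xi+(S-1)\delta_0+\Delta,\\
\avg G[z_s]\xi-S\delta_0&\le G[2\xi]\xi+\Delta,\\
-\avg G[sv]\xi-\tfrac12\Psi(v)&\le-G[-2\xi]\xi+\tfrac12\Delta .
\end{align*}
Their sum is $(S-\frac32)\Psi(v)\le\Psi(2\xi)+(2S-1)\delta_0+\frac52\Delta$. Now use $\Psi(v)\ge-\Delta/4$.
\end{proof}

\section{Proofs of the trade-off}

\subsection{Proof of Theorem~\ref{thm:main}: the lower bound}\label{app:main}

Throughout, $c$ and $C$ depend only on $\Lambda$ and may change from line to line.

\paragraph{Parameters}
Let $K\ge2$ be the least integer with $2^K\ge2K\kappa\Lambda^4$, so that $c\log(2\kappa)\le K\le C\log(2\kappa)$. Set
\[
\rho=\frac R{40\Lambda},\qquad \eta=\frac1{256\Lambda^2},\qquad \tau_0=\frac\eta{4\Lambda},\qquad \tau=\frac{\tau_0}K,\qquad h=\frac{\rho\tau}{16\Lambda^2}.
\]
Then $c\ell\le\rho^2\tau\le C\ell$. We choose the constant in $R\ge C\sqrt d$ so that $\rho\tau_0\ge16\Lambda\sqrt d$. Let $t_k=t_0+\tau_0+(k-1)\tau$ for $1\le k\le K+1$, and let $I_k=[t_k,t_{k+1})$ for $0\le k\le K$. The window $I_0$ has length $\tau_0$, the others have length $\tau$, and all lie in $[t_0,t_0+2\tau_0]\subset J$.

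We may assume that $\rho h>4$. Otherwise $\ell\le C$, and the probability bound in (a) is vacuous for a suitable constant. The other bound in (a) then follows from $\Psi(v)\ge\mu R^2$ for a constant $v$ of length $R$.

\paragraph{A periodic potential}
Fix a smooth odd function $\phi$ with $0\le\phi'\le1$, $\phi(s)=s$ for $|s|\le\frac12$, and $\phi(s)=1$ for $s\ge2$. Let $\zeta(z)=\phi(\rho z)$ for $|z|\le h/2$, and extend it by $\zeta(z+h)=-\zeta(z)$. Since $\rho h>4$, the function $\zeta$ is smooth. Let $U(z)=\int_z^{h/2}\zeta$. Then
\[
U'=-\zeta,\qquad U(z+h)=-U(z),\qquad |U|\le h/2,\qquad |\zeta|\le1,\qquad |\zeta'|\le\rho .
\]
Thus $U$ is a smoothed triangle wave of period $2h$. On the period $[-h,h]$ it has two regimes:
\begin{align}
|z|\le h-2/\rho:&\qquad \zeta'(z)\ge0,\ \text{ and either }|\zeta(z)|\ge\tfrac12\text{ or }\zeta'(z)=\rho;\label{eq:slope}\\
|z|\ge h-2/\rho:&\qquad U(z)\le-h/2+2/\rho.\label{eq:well}
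\end{align}

\paragraph{The errors and their splittings}
Fix a unit vector $\bn$, and write $z=\langle\bn,x\rangle$ and $Z_t=\langle\bn,X_t\rangle$. Define
\[
\xi_k(x,t)=\rho\,\zeta_k(z)\,\mathbf 1_{I_k}(t)\,\sigma(t)^{-1}\bn,\qquad
\zeta_0=\zeta_K=1,\qquad \zeta_k=\zeta\quad(0<k<K).
\]
The first and last errors are state-independent. Fix a smooth $\omega:\R\to[0,1]$ with $\omega(s)+\omega(-s)=1$ and $\omega(s)=0$ for $s\le-\frac18$. For $\epsilon=\pm1$, let
\[
\chi_0^\epsilon(z)=\omega\Big(\frac{-\epsilon z}{\rho\tau_0}\Big),\qquad
\chi_k^\epsilon(z)=\omega\Big(\frac{\epsilon U(z)}h\Big)\quad(0<k<K),
\]
and put $v_k^\epsilon=8\chi_k^\epsilon\,\xi_{k+1}$ for $0\le k<K$. All these fields belong to $\cV$, and $\chi_k^++\chi_k^-=1$. The next lemma says that $\epsilon\xi_k$ hides $v_k^\epsilon$.

\begin{lemma}\label{lem:hide}
For $0\le k<K$ and $\epsilon=\pm1$, we have $\PP^{u^*+\epsilon\xi_k}(X\text{ meets }\supp v_k^\epsilon)\le Ce^{-c\rho^2\tau}$.
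\end{lemma}

\begin{proof}
Under this law, $X_{t_0}$ is distributed as under $\PP^*$, and on $J$
\[
\dd X_t=\big(b^*(X_t,t)+\epsilon\rho\,\zeta_k(Z_t)\mathbf 1_{I_k}(t)\,\bn\big)\,\dd t+\dd M_t .
\]

\emph{Step 1: the optimal drift is negligible.} Let $\mathcal G$ be the event that $|X_{t_0}|\le\rho\tau_0/8$ and $\sup_J|M|\le3\rho\tau_0/16$. Apply Assumption~\ref{ass} and \eqref{eq:borell} with $r=\rho\tau_0/(16\Lambda)\ge\sqrt d$. This gives $\PP(\mathcal G^c)\le2e^{-c\rho^2}$. On $\mathcal G$, Gr\"onwall's inequality over the interval $J$ of length $1/\Lambda$ gives
\[
\sqrt d+|X_t|\le e\big(\tfrac1{16}+\tfrac18+1+\tfrac3{16}\big)\rho\tau_0<4\rho\tau_0=\eta\rho/\Lambda .
\]
Let $\varsigma$ be the first time in $J$ at which $\Lambda(\sqrt d+|X_t|)\ge\eta\rho$. Then $|b^*(X_t,t)|\le\eta\rho$ for $t\in J$ before $\varsigma$, and $\varsigma=\infty$ on $\mathcal G$.

\emph{Step 2: the case $k=0$.} On $\mathcal G$, for $t\in[t_1,t_2]$,
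\[
\epsilon Z_t\ge\big(1-\tfrac18-\tfrac3{16}-2\eta\big)\rho\tau_0>\rho\tau_0/8 .
\]
Since $\supp v_0^\epsilon\subset\{\epsilon z\le\rho\tau_0/8\}\times[t_1,t_2]$, the trajectory does not meet it.

\emph{Step 3: for $k\ge1$, the trajectory falls into a well.} Since $-U$ and $-\zeta$ are the translates of $U$ and $\zeta$ by $h$, it suffices to treat $\epsilon=1$. Let
\[
\gamma=\frac{\rho}{\Lambda^2},\qquad \beta=\frac{\rho^2}{16\Lambda^4},\qquad F=e^{\gamma U},\qquad a_t=|\sigma(t)^\top\bn|^2\in[\Lambda^{-2},\Lambda^2].
\]
Note that $\beta\tau=\gamma h$ and $a_t\gamma\le\rho$. For $t\in I_k$ with $t<\varsigma$, the It\^o drift of $F(Z_t)$ is
\[
\mathcal D_t=\gamma F\Big(-\rho\zeta^2-\zeta\langle\bn,b^*\rangle+\frac{a_t}2\big(\gamma\zeta^2-\zeta'\big)\Big)
\le\gamma F\Big(\eta\rho-\frac\rho2\zeta^2-\frac{a_t}2\zeta'\Big).
\]
In regime \eqref{eq:slope}, $\frac\rho2\zeta^2+\frac{a_t}2\zeta'\ge\rho/(8\Lambda^2)$, so $\mathcal D_t+\beta F\le0$. In regime \eqref{eq:well},
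\[
\mathcal D_t+\beta F\le\big(\tfrac1{256}+\tfrac12+\tfrac1{16}\big)\rho^2F\le\rho^2e^{2-\gamma h/2}.
\]
Apply It\^o's formula to $e^{\beta(t-t_k)}F(Z_t)$ from $t_k$ to $t_{k+1}\wedge\varsigma$, on the event $\{\varsigma>t_k\}$. The stochastic integral has a bounded integrand, and $0<F\le e^{\gamma h/2}$. Hence
\[
e^{\beta\tau}\,\E\big[F(Z_{t_{k+1}})\mathbf 1_{\mathcal G}\big]\le e^{\gamma h/2}+\frac{\rho^2}{\beta}\,e^{2-\gamma h/2}\,e^{\beta\tau}.
\]
Since $\beta\tau=\gamma h$, the expectation is at most $Ce^{-\gamma h/2}$. By Markov's inequality,
\[
\PP\big(\{U(Z_{t_{k+1}})>-h/4\}\cap\mathcal G\big)\le Ce^{-\gamma h/4}\le Ce^{-c\rho^2\tau}.
\]

\emph{Step 4: it stays there during the next window.} On $\mathcal G$, the drift moves $Z$ by at most $\eta\rho\tau=h/16$ during $[t_{k+1},t_{k+2}]$. The martingale part moves it by less than $h/16$, except with probability $2\exp(-h^2/(512\Lambda^2\tau))\le2e^{-c\rho^2\tau}$. As $U$ is $1$-Lipschitz, outside the exceptional events we have $U(Z_t)<-h/8$ throughout $[t_{k+1},t_{k+2}]$. This concludes the proof, because $\supp v_k^+\subset\{U\ge-h/8\}\times[t_{k+1},t_{k+2}]$.
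\end{proof}

\paragraph{The halving recursion}
Consider the test controls $u^*+\epsilon\xi_k\pm5v_k^\epsilon$. The two terms act in different windows and $5\|v_k^\epsilon\|_\infty\le40\Lambda\rho=R$, so these controls lie in $\cB_R$. So do all the other points at which we apply Lemma~\ref{lem:convex}. Let
\[
\delta=\max_{k,\epsilon,\pm}\big|G(u^*+\epsilon\xi_k\pm5v_k^\epsilon)\,v_k^\epsilon\big| .
\]
Apply Lemma~\ref{lem:convex}(a) with $v_1=2\chi_k^+\xi_{k+1}$ and $v_2=2\chi_k^-\xi_{k+1}$. Then apply Lemma~\ref{lem:convex}(b) with $S=5$, $\xi=\epsilon\xi_k$ and $v=v_k^\epsilon$. We obtain
\[
\Psi(2\xi_{k+1})\le\tfrac34\big(\Psi(v_k^+)+\Psi(v_k^-)\big)+3\Delta,\qquad
3\Psi(v_k^\epsilon)\le\Psi(2\xi_k)+9\delta+3\Delta .
\]
Therefore $\Psi(2\xi_{k+1})\le\frac12\Psi(2\xi_k)+\frac92(\delta+\Delta)$, and by induction
\begin{equation}\label{eq:chain}
\Psi(2\xi_K)\le2^{-K}\Psi(2\xi_0)+9(\delta+\Delta).
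\end{equation}
Since $\xi_0$ and $\xi_K$ are state-independent, the definitions of $\mu$, $L$ and $K$ give
\[
\Psi(2\xi_K)\ge\frac{4\mu\rho^2\tau}{\Lambda^2},\qquad
2^{-K}\Psi(2\xi_0)\le2^{-K}\cdot4L\Lambda^2\rho^2K\tau\le\frac{2\mu\rho^2\tau}{\Lambda^2}.
\]
We choose the constant in the hypothesis $\Delta\le c\mu\ell$ so that $\Delta\le\mu\rho^2\tau/(9\Lambda^2)$. Then \eqref{eq:chain} yields $\delta\ge\mu\rho^2\tau/(9\Lambda^2)$.

\paragraph{End of the proof}
Let the test control $u$ and the direction $v_k^\epsilon$ attain $\delta$, and set $v=v_k^\epsilon/(8\Lambda\rho\sqrt\tau)$. Then $\|v\|\le1$ and
\[
|G(u)v|\ge\frac{\mu\rho\sqrt\tau}{72\Lambda^3}\ge c\mu\sqrt\ell .
\]
By \eqref{eq:miss} and Lemma~\ref{lem:hide}, a trajectory with law $\PP^u$ meets $\supp v$ with probability at most $Ce^{-c\ell}$. A union bound over the batch proves (a).

For (b), suppose first that $\ell$ exceeds a large constant. Then $|G(u)v|\ge\mu$, and Lemma~\ref{lem:rare} gives $m(1+\sV)\ge e^{c\ell}/C$. Hence $\log(2m(1+\sV))\ge c\ell$, after decreasing $c$. For bounded $\ell$ the same inequality holds because its left side is at least $\log2$. Multiplying by $\log(2\kappa)$ proves (b). \qed

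\subsection{Proof of Theorem~\ref{thm:upper}: the matching loss}\label{app:upper}

Let $u=u^*+w\in\cB_R$, and put $\ell=R^2/\lambda$ and $Q_t=\int_0^t|w|^2\dd s$. Let $\hat t$ be the first maximizer of $e^{-\lambda t}Q_t$ on $[0,1]$, and let $\varsigma=\inf\{t:Q_t\ge\ell\}\wedge1$. For almost every $t>\varsigma$,
\[
\frac{\dd}{\dd t}\big(e^{-\lambda t}Q_t\big)=e^{-\lambda t}\big(|w|^2-\lambda Q_t\big)\le e^{-\lambda t}(R^2-\lambda\ell)=0 .
\]
Thus $\hat t$ is the first maximizer on $[0,\varsigma]$, and it is $\mathcal F_\varsigma$-measurable. Given one trajectory with law $\PP^u$, define
\[
\hG(u)v=\alpha\,e^{-\lambda\hat t}\int_0^{\hat t}\langle w,v\rangle\,\dd t,\qquad
\alpha=\frac{\dd\PP^*}{\dd\PP^u}\Big|_{\mathcal F_\varsigma}.
\]
This loss is on-policy. The factor multiplying $\alpha$ is $\mathcal F_\varsigma$-measurable, so
\[
G(u)v=\E^*\Big[e^{-\lambda\hat t}\int_0^{\hat t}\langle w,v\rangle\,\dd t\Big].
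\]

\emph{Convexity.} Evaluating the maximum in \eqref{eq:phi} at $\hat t$ gives
\[
\Phi_\lambda(u+v)\ge\tfrac12\E^*\Big[e^{-\lambda\hat t}\int_0^{\hat t}|w+v|^2\,\dd t\Big]\ge\Phi_\lambda(u)+G(u)v .
\]
So $G(u)$ is a subgradient of $\Phi_\lambda$, and \eqref{eq:mono} holds with $\Delta=0$.

\emph{Conditioning.} We have $\Psi(w)=G(u)w=2\Phi_\lambda(u)$, which lies between $e^{-\lambda}\E^*Q_1$ and $\E^*Q_1$. Hence $\mu\ge e^{-\lambda}$ and $L\le1$.

\emph{Variance.} If $\|v\|\le1$, then $|\hG(u)v|\le\alpha\sqrt\ell$ by Cauchy--Schwarz. By \eqref{eq:moment}, $\E[(\hG(u)v)^2]\le\ell e^\ell$. Since $\lambda\le\ell$, we conclude that $\sV\le e^{2\lambda}\ell e^\ell\le e^{4\ell}$. \qed

\section{Proofs for off-policy and black-box losses}

\subsection{Proof of Theorem~\ref{thm:off} and Corollary~\ref{cor:off}: off-policy losses}\label{app:off}

By the choice of $S$, we have $(S-2)\Psi(v)-\Psi(2\xi)=S\Psi(v)/2$. Lemma~\ref{lem:convex}(b) with $\Delta=0$ then gives $|G(u)v|\ge\Psi(v)/4$ for one of the controls $u=u_0\pm Sv$. Run the procedure at $u$ and at $u_0$ with the same random seed. The two runs coincide until the first query in $\supp v$, so they make such a query with the same probability $p$. Hence $\PP(\hG(u)v\ne0)\le p$. This forces $p>0$, and Lemma~\ref{lem:rare} proves the theorem.

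For the corollary, take $\theta$ uniform on its sphere. If $(x,t)\in A_\theta$, then $\langle\theta/|\theta|,x/|x|\rangle\ge1/16$. For a fixed $(x,t)$, this has probability at most $e^{-d/512}$. So the probability of a query in $A_\theta$, averaged over $\theta$, is at most $Ne^{-d/512}$. Markov's inequality finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:bb}: black-box losses}\label{app:bb}

We glue $g_1$ and $g_2$ into a cost with a distant second mode. That local objectives overlook such modes is a familiar fact \citep{blind}. Here star-convexity forces the loss to respond to the second mode, and the black-box property transfers that response to an affine cost.

Let $Z_t=\langle\mathbf e_1,X_t\rangle$, and let $Y$ be a standard normal variable. We assume that $s(g_1)\ge s(g_2)$. In the other case the same proof applies with the indices exchanged: $Dt-Z_t$ is a Brownian motion under $\PP^{u_2^*}$ and replaces $Z_t$, and the glued cost is $g_2-\psi(D-z)$.

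\paragraph{The glued cost}
Let $z_0=D/2$ in case (a) and $z_0=2D$ in case (b). With $A=e^{D^4}$, set
\[
\psi(z)=\max\big\{0,\ \min\{A(z-z_0),\,Dz-D^2/2\}\big\},\qquad g(x)=-\psi(\langle\mathbf e_1,x\rangle).
\]
Then $g$ lies between $g_1$ and $g_2$. It equals $g_1$ for $z<z_0$ and $g_2$ for $z>z_0+\varepsilon$. Here $\varepsilon=0$ in case (a), and $\varepsilon=3D^2/(2(A-D))$ in case (b).

By the path integral formula for the value function \citep[Sec.~2]{taxonomy}, the optimal control for $g$ is
\[
w(x,t)=\mathbf e_1\,\partial_z\log\E\,e^{\psi(z+\sqrt{1-t}\,Y)},\qquad\text{and}\qquad
\frac{\dd\PP^w}{\dd\PP^0}=\frac{e^{\psi(Z_1)}}{\E e^{\psi(Y)}} .
\]

\paragraph{Size of $w$}
Fix $z$ and $t<1$. Let $\tilde\psi(y)=\psi(z+\sqrt{1-t}\,y)$, and let $\nu\propto e^{\tilde\psi}\mathcal N$. Differentiating either $\psi$ or the Gaussian kernel gives
\[
\langle\mathbf e_1,w\rangle=\E_\nu\big[\psi'(z+\sqrt{1-t}\,Y)\big]=\frac{\E_\nu Y}{\sqrt{1-t}} .
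\]
So $|w|\le A$, and $|w|\le D$ in case (a). The $z$-derivative of this expression is $\mathrm{Cov}_\nu(\psi',Y)/\sqrt{1-t}$, and the covariance is bounded uniformly in $(z,t)$. Thus $w\in\cV$.

The function $\psi$ is the $D$-Lipschitz function $(Dz-D^2/2)_+$ minus a function with values in $[0,3D^2/2]$. Writing $W=W_1(\nu,\mathcal N)$, the transport inequality and Jensen's inequality give
\[
\tfrac12W^2\le\KL(\nu\|\mathcal N)\le\E_\nu\tilde\psi-\E_{\mathcal N}\tilde\psi\le DW+\tfrac32D^2 .
\]
Hence $|\E_\nu Y|\le W\le3D$, and
\[
\|w\|^2\le\int_0^1\min\{A^2,9D^2/s\}\,\dd s\le9D^2(1+2\log A)\le27D^6 .
\]
We test the loss at $u=w/(6D^3)$. It satisfies $\|u\|\le1$, and also $\|u\|_\infty\le1$ in case (a).

\paragraph{The signal}
Let $Q=\int_0^1|u|^2\dd t\in[0,1]$. By \eqref{eq:kl},
\[
18D^6\,\E^0Q=\KL(\PP^0\|\PP^w)=\log\E e^{\psi(Y)}-\E\psi(Y).
\]
In case (a), the right side tends to $\log2$. In case (b),
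\[
\E e^{\psi(Y)}-1\ge\PP(Y\ge D+\varepsilon)-\PP(Y\ge2D),\qquad \E\psi(Y)\le De^{-2D^2}.
\]
Therefore $\E^0Q\ge e^{-\iota D^2/2-O(D)}$, where $\iota=0$ in case (a) and $\iota=1$ in case (b). H\"older's inequality and \eqref{eq:moment} with $q=D$ give $\E^0Q\le(\E^uQ)^{1-1/D}e^{(D-1)/2}$. So $\E^uQ$ obeys a lower bound of the same form. By \eqref{eq:kl} and \eqref{eq:margin},
\begin{equation}\label{eq:signal}
G_{g_1}(u)u\ge\mu_1e^{-\iota D^2/2-O(D)} .
\end{equation}

\paragraph{Parts (a) and (b)}
Since $u-w$ is a negative multiple of $u$, star-convexity for $g$ gives $G_g(u)u\le0$. Hence
\[
G_{g_1}(u)u\le\E\big[\hG_{g_1}(u)u-\hG_g(u)u\big].
\]
We split the expectation according to the value of $Z_1$.
\begin{itemize}
\item On $\{Z_1<z_0\}$ the integrand vanishes.
\item On $\{Z_1>z_0+\varepsilon\}$ it equals $\hG_{g_1}(u)u-\hG_{g_2}(u)u$. The drift moves $Z$ by at most $\|u\|\le1$, so this event has probability at most $e^{-(z_0-1)^2/2}$. By Cauchy--Schwarz, it contributes at most $2s(g_1)e^{-(z_0-1)^2/4}$.
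\item The remaining event is null in case (a). In case (b) its $\PP^0$-probability is at most $\varepsilon$, so its $\PP^u$-probability is at most $(e\varepsilon)^{1/2}$ by \eqref{eq:moment}. It contributes at most $2e^{D^3}\mu_1(e\varepsilon)^{1/4}$. For large $D$, this is less than half of the lower bound in \eqref{eq:signal}.
\end{itemize}
Combining these bounds with \eqref{eq:signal} gives
\[
\log\frac{s(g_1)^2}{\mu_1^2}\ge\frac{z_0^2}2-\iota D^2-O(D).
\]
The right side is $D^2/8-O(D)$ in case (a) and $D^2-O(D)$ in case (b).

\paragraph{Part (c)}
The cross-entropy gradient is
\[
\hG_g(u)v=-\alpha_g\int_0^1\langle v,\dd B\rangle,\qquad \alpha_g=e^{-g(X_1)}\frac{\dd\PP^0}{\dd\PP^u}.
\]
It is a black-box loss, and its expectation is the derivative of the convex functional $\E^0[e^{-g(X_1)}]\,\KL(\PP^{u_g^*}\|\PP^u)$. So it is star-convex. Since $\E^0e^{-g_i(X_1)}=1$, condition \eqref{eq:margin} holds with $\mu_i=2$, and $\alpha_{g_i}=\dd\PP^{u_i^*}/\dd\PP^u$.

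The controls in the definition of $s$ satisfy $\|u-u_i^*\|\le D+1$. Apply H\"older's inequality with exponents $q=2+1/D$ and $4D+2$, whose reciprocals sum to $\frac12$. By \eqref{eq:moment} and the martingale tail bound,
\[
s(g_i)^2\le e^{(q-1)(D+1)^2}\cdot O(D)=e^{D^2+O(D)} .
\]
Finally, if $g\ge\min(g_1,g_2)$, then $\alpha_g\le\alpha_{g_1}+\alpha_{g_2}$ and so $s(g)\le s(g_1)+s(g_2)$. The hypothesis of (b) therefore holds for large $D$. \qed

\end{document}
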